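\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}

\begin{center}
{\large\bf Tight subproblem complexity of augmented Lagrangian methods\\ for convex programming with linear inequality constraints}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\hrule\medskip
{\small\noindent{\bf Abstract.}
The augmented Lagrangian method (ALM) adds a quadratic term to the objective for linear equality constraints, and a less tractable piecewise quadratic term for linear inequality constraints. He, Xu and Yuan showed that inequality constraints can also be handled with subproblems of the first kind. In this paper, we determine how many such subproblems are needed. A method may choose the multiplier and a separate penalty for each of the $m$ constraints, adaptively and at random, and all its other computations are free. We prove that the number of subproblems needed for relative accuracy $\eps\in[e^{-\sqrt m},1]$ is
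\[
\Theta\Big(\sqrt m\,\log\Big(1+\frac1{\eps\sqrt m}\Big)\Big).
\]
Hence no penalty rule improves on the $\mathcal O(1/N)$ rate during the first $\sqrt m$ iterations, and at high accuracy the interior-point bound $\mathcal O(\sqrt m\log(1/\eps))$ is optimal among all such methods. For deterministic methods, we further show that $\Omega(\sqrt m)$ subproblems are needed even for linear programs, where each subproblem is a weighted least-squares problem.\par}
\medskip\hrule

\section{Introduction}

We study the convex program with $m$ linear inequality constraints
\begin{equation}\label{problem}
\min\{\theta(x)\mid Ax\ge b,\ x\in\X\},
\end{equation}
in which $\theta$ is closed, proper and convex, $\X\subset\R^n$ is closed and convex, and $A\in\R^{m\times n}$. If the constraints were equations, the augmented Lagrangian method (ALM) of Hestenes and Powell \cite{Hes,Pow} would repeatedly solve
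\begin{equation}\label{sub}
\hbox{(Equality subproblem)}\qquad
\min_{x\in\X}\Big\{\theta(x)-\lambda^T(Ax-b)+\frac12\sum_{i=1}^m\beta_i(Ax-b)_i^2\Big\},
\end{equation}
with a multiplier $\lambda\in\R^m$ and penalties $\beta_i>0$. For inequalities, the classical method \cite{Roc} solves instead
\begin{equation}\label{isub}
\hbox{(Inequality subproblem)}\qquad
\min_{x\in\X}\Big\{\theta(x)+\frac1{2\beta}\big\|[\lambda-\beta(Ax-b)]_+\big\|^2\Big\}.
\end{equation}
The second subproblem can be much harder. When $\theta$ is quadratic and $\X$ is affine, \eqref{sub} is a linear system, whereas \eqref{isub} with a large $\beta$ is essentially the original quadratic program.

To avoid \eqref{isub}, He, Xu and Yuan \cite{HXY} moved the projection $[\cdot]_+$ out of the subproblem:
\begin{equation}\label{hxy}
\left\{\begin{aligned}
\tilde\lambda^k&=[\lambda^k-\beta(Ax^k-b)]_+,\\
x^{k+1}&=\arg\min\big\{\theta(x)-(\tilde\lambda^k)^TAx+\tfrac12\|x-x^k\|_H^2\mid x\in\X\big\},\\
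\lambda^{k+1}&=\tilde\lambda^k+\beta A(x^k-x^{k+1}).
\end{aligned}\right.
\end{equation}
Here $H$ is a multiple of $I$ in their main scheme and a multiple of $A^TA$ in \cite[Section 6]{HXY}. In the latter case the $x$-step is exactly of the form \eqref{sub}, so an iteration costs as much as one of the equality ALM. They proved convergence for enlarged step sizes and stated an $\mathcal O(1/N)$ rate.

Equal cost per iteration leaves open the number of iterations. An equality-constrained problem with a saddle point is solved to any accuracy by a single subproblem \eqref{sub} with large penalties. It is natural to hope that a good penalty rule would make inequalities almost as cheap, by raising $\beta_i$ on the active constraints and lowering it on the others. Constraint-dependent step sizes are indeed effective in practice \cite{LZ,OSQP}. Our purpose is to find out what the best possible rule can achieve.

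Let $N(m,\eps)$ be the least number of subproblems \eqref{sub} with which some method solves every problem \eqref{problem} to relative accuracy $\eps$; Section \ref{sec:model} gives the precise definition. Our main result, Theorem \ref{thm:main}, is
\begin{equation}\label{main}
N(m,\eps)=\Theta\Big(\sqrt m\,\log\Big(1+\frac1{\eps\sqrt m}\Big)\Big),\qquad e^{-\sqrt m}\le\eps\le1 .
\end{equation}
We point out three aspects. First, for $\eps\ge m^{-1/2}$ this is $\Theta(1/\eps)$. The rate stated in \cite{HXY} is thus optimal in this range, even among randomized methods with adaptive individual penalties. Second, for $\eps\le1/m$ it is $\Theta(\sqrt m\log(1/\eps))$. The iteration bound of interior-point methods is therefore optimal, in both of its factors, in a model that assumes no barrier and no central path. Third, a separate argument (Theorem \ref{thm:lp}) shows that deterministic methods need $\Omega(\sqrt m)$ subproblems already for linear programs. All our hard instances have $A=I$, so the lower bounds also cover linearized schemes that use the proximal map of $\theta$ over $\X$.

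The lower bounds are the main contribution. The upper bound combines known tools: path following \cite{KMY,Ren}, the smoothing of \cite{CH}, and Halpern's iteration \cite{Lie}. Path-following methods that keep a nonsmooth objective in the subproblem were developed in \cite{TKC}. We give a complete proof because \eqref{main} leaves no room for an additional factor $\log m$.

Earlier lower bounds are of two kinds. Bounds of order $1/N$ are known for proximal oracles \cite{WS}, for ADMM-type methods \cite{CSYZZ,LL}, and for first-order methods with linear constraints \cite{OX}. They do not allow an arbitrary new diagonal metric in each subproblem, and neither do the matrix-vector bounds for linear systems in \cite{DEM}. This freedom matters: reweighting solves approximate maximum flow with about $m^{1/3}$ linear systems \cite{CKMST}, and linear programs with about $\sqrt{\mathrm{rank}}$ of them \cite{LS}. On the other hand, the lower bounds for interior-point methods \cite{AGV,DNT,TY} concern particular families of algorithms, defined by their search directions or by a neighborhood of a central path. We know of no earlier bound of order $\sqrt m$ for arbitrary methods based on \eqref{sub}. From lower bounds for parallel optimization we borrow the ideas of a hidden chain with offsets \cite{Nem} and of a term that masks uninformed queries \cite{BJLLS}.

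The paper proceeds as follows. Section \ref{sec:pre} fixes the model. Section \ref{sec:up} proves the upper bound and Section \ref{sec:low} the matching lower bound. Section \ref{sec:lp} treats linear programs, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Norms are Euclidean unless indicated, $e_i$ is the $i$th unit vector, and $\one$ is the vector of ones. Products ($\circ$), quotients, roots and absolute values of vectors are componentwise.

\subsection{Variational inequality characterization}

We call $(y,g)\in\R^m\times\R^m$ a \emph{response} if $y=Ax-b$ for some $x\in\X$ with $\theta(x)<\infty$ and
\begin{equation}\label{vi}
\theta(x')-\theta(x)-g^TA(x'-x)\ge0,\qquad\forall\,x'\in\X .
\end{equation}
Adding two such inequalities shows that any two responses satisfy
\begin{equation}\label{mono}
(y-y')^T(g-g')\ge0 .
\end{equation}
A saddle point $(x^*,\lambda^*)$ of the Lagrangian of \eqref{problem} corresponds to a response $(y^*,\lambda^*)$ with $y^*\ge0$, $\lambda^*\ge0$ and $(\lambda^*)^Ty^*=0$.

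By the optimality condition for the sum of a convex function and a differentiable convex function, $x$ solves \eqref{sub} if and only if \eqref{vi} holds with $g_i=\lambda_i-\beta_iy_i$. Put $d_i=1/\beta_i$, $D=\Diag(d)$ and $z=D\lambda$. Then solving \eqref{sub} amounts to finding the response with
\begin{equation}\label{line}
y+Dg=z .
\end{equation}
We refer to $(d,z)$ as a \emph{query}.

\subsection{Problems and methods}\label{sec:model}

Given $R,\Lambda>0$, we consider all problems \eqref{problem} with $m$ constraints that have a saddle point with
\[
\|Ax^*-b\|\le R,\qquad\|\lambda^*\|\le\Lambda,
\]
and whose subproblems \eqref{sub} are all solvable. Solvability holds, for instance, if $A$ has full column rank or $\X$ is compact. A point $x\in\X$ is an \emph{$\eps$-solution} if
\[
\theta(x)-\theta(x^*)\le\eps R\Lambda\qquad\hbox{and}\qquad\|[b-Ax]_+\|\le\eps R .
\]

A \emph{method} knows $A,b,R,\Lambda$ and $\eps$, and learns about $\theta$ and $\X$ only through subproblems. At each step it selects a query and receives a minimizer $x$ of \eqref{sub} together with $\theta(x)$. Each query, as well as the final output, is an arbitrary measurable function of the earlier answers and of a random seed.

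We define $N(m,\eps)$ as the least $N\ge1$ such that some method, using at most $N$ subproblems, returns an $\eps$-solution of each problem in the class with probability at least $1/2$. Rescaling $(A,b)$ and $\theta$ shows that this number does not depend on $R$ and $\Lambda$.

\subsection{A reformulation of the subproblem}

Associate with a response the pair $(u,v)=(y-g,\,y+g)$, and let $\mathcal G$ be the set of all these pairs. Then \eqref{mono} reads
\begin{equation}\label{nonexp}
\|u-u'\|\le\|v-v'\|,\qquad\forall\,(u,v),(u',v')\in\mathcal G,
\end{equation}
and a saddle point gives a pair with $v^*=|u^*|$. For any $a\in(-1,1)^m$ and $f\in\R^m$, the subproblem \eqref{sub} with $\beta_i=(1-a_i)/(1+a_i)$ and $\lambda_i=f_i/(1+a_i)$ delivers a pair with
\begin{equation}\label{uvline}
(u,v)\in\mathcal G,\qquad v=a\circ u+f .
\end{equation}
Taking $a=0$, we see that $\mathcal G$ is the graph $u=T(v)$ of a nonexpansive map $T:\R^m\to\R^m$, and that one subproblem evaluates $T$.

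\section{An augmented Lagrangian method with individual penalties}\label{sec:up}

In this section we normalize $R=\Lambda=1$, so that $\|v^*\|\le\sqrt2$. For $\tau\in(0,1]$, we approximate $|u|$ by
\[
s_\tau(u)=\sqrt{u\circ u+(\tau/m)\one}.
\]
The method has two phases. The first uses one fixed penalty for all constraints.

\begin{center}\fbox{\begin{minipage}{0.94\textwidth}
\emph{Phase I.} Let $K_0=\lceil\min\{22/\eps,\sqrt m\}\rceil$, $\tau=1/K_0$ and $v^0=0$. For $k=0,\dots,K_0-1$, compute
\[
u^k=T(v^k),\qquad v^{k+1}=\frac{k+1}{k+2}(1-\tau)s_\tau(u^k).
\]
Set $(u,v)=(u^{K_0-1},v^{K_0-1})$ and define $\bar v$ by $v=(1-\tau)s_\tau(u)+\tau\bar v$.

\medskip
\emph{Phase II.} Let $h=1/(400\sqrt m)$. While $22\tau>\eps$, put $\tau'=\tau/(1+h)$ and $s'=s_{\tau'}(u)$, find $(u^+,v^+)\in\mathcal G$ with
\begin{equation}\label{newton}
v^+=(1-\tau')\Big(s'+\frac u{s'}\circ(u^+-u)\Big)+\tau'\bar v,
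\end{equation}
and replace $(u,v,\tau)$ by $(u^+,v^+,\tau')$. Output the solution of the last subproblem.
\end{minipage}}\end{center}

Equation \eqref{newton} has the form \eqref{uvline}, so it costs one subproblem. We first show that $\tau$ controls the accuracy.

\begin{lemma}\label{lem:acc}
Let $(u,v)\in\mathcal G$ satisfy $v=(1-\tau)s+\tau\bar v$ with $|u|\le s\le s_\tau(u)$. Then
\begin{equation}\label{sbound}
\|s-v^*\|^2\le\|\bar v-v^*\|^2+1 .
\end{equation}
If $\|\bar v\|\le7$, then $\|s\|\le10$ and the associated point $x$ is a $22\tau$-solution.
\end{lemma}

\begin{proof}
We have $\|s\|^2\le\|u\|^2+\tau$, $s^Tv^*\ge u^Tu^*$ and $\|v^*\|=\|u^*\|$. With \eqref{nonexp} and convexity, this gives
\[
\|s-v^*\|^2\le\|u-u^*\|^2+\tau\le\|v-v^*\|^2+\tau\le(1-\tau)\|s-v^*\|^2+\tau\|\bar v-v^*\|^2+\tau,
\]
which is \eqref{sbound}. For $\|\bar v\|\le7$, it implies $\|s\|\le10$.

Both $y=(v+u)/2$ and $g=(v-u)/2$ are at least $\tau(\bar v-s)/2$, so their negative parts have norm at most $9\tau$. Moreover,
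\[
4g^Ty=\|v\|^2-\|u\|^2\le\|s\|^2+\tau\|\bar v\|^2-\|u\|^2\le50\tau .
\]
Setting $x'=x^*$ in \eqref{vi}, we get $\theta(x)-\theta(x^*)\le g^Ty-g^Ty^*\le12.5\tau+9\tau$.
\end{proof}

Next we show that Phase II preserves the following property:
\begin{equation}\label{inv}
v=(1-\tau)\big(s_\tau(u)-\rho\big)+\tau\bar v\quad\hbox{for some $\rho\ge0$ with}\quad\|s_\tau(u)\circ\rho\|\le\frac{\tau}{32m}.
\end{equation}
Each component of $s_\tau(u)\circ(s_\tau(u)-|u|)$ is at least $\tau/(2m)$. Hence \eqref{inv} implies $s_\tau(u)-\rho\ge|u|$, and Lemma \ref{lem:acc} applies.

\begin{lemma}\label{lem:inv}
If $\|\bar v\|\le7$ and $(u,v,\tau)$ satisfies \eqref{inv}, then so does $(u^+,v^+,\tau')$.
\end{lemma}

\begin{proof}
Write $\mu=\tau'/m$, $s=s_\tau(u)$, $\delta=u^+-u$, $a=(1-\tau')u/s'$ and $\omega=\one-|a|$. Then
\begin{equation}\label{omega}
\omega_i\ge\max\Big\{\tau',\ \frac{\mu}{2(s_i')^2}\Big\}.
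\end{equation}
Subtracting \eqref{inv} from \eqref{newton} gives $v^+-v=a\circ\delta+r$ with
\[
r=(1-\tau)(\rho+s'-s)+h\tau'(s'-\bar v).
\]
Since $(a_i\delta_i+r_i)^2\le|a_i|\delta_i^2+r_i^2/\omega_i$, it follows from \eqref{nonexp} that $\sum_i\omega_i\delta_i^2\le\|r/\sqrt\omega\|^2$.

We have $0\le s_i'(s_i-s_i')\le h\mu/2$. Lemma \ref{lem:acc} gives $\|u\|\le10$, and hence $\|s'-\bar v\|\le18$. By \eqref{omega},
\[
\|r/\sqrt\omega\|\le\sqrt{\frac2\mu}\Big(\frac{(1+h)\mu}{32}+\frac{h\mu\sqrt m}2\Big)+18h\sqrt{m\mu}\le\frac{\sqrt\mu}{10}.
\]
Using \eqref{omega} again, we obtain $\|\delta/s'\|^2\le1/50$.

Now let $s^+=s_{\tau'}(u^+)$ and $\ell=s'+(u/s')\circ\delta$. Then $\ell>0$, and expanding shows that $(s_i^+)^2-\ell_i^2=\mu(\delta_i/s_i')^2$. Thus $\rho^+=s^+-\ell$ is nonnegative and $s_i^+\rho_i^+\le\mu(\delta_i/s_i')^2$. Therefore $\|s^+\circ\rho^+\|\le\mu/50$.
\end{proof}

\begin{theorem}\label{thm:up}
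For $0<\eps\le1$, the method above returns an $\eps$-solution after $\mathcal O\big(\sqrt m\log(1+1/(\eps\sqrt m))\big)$ subproblems.
\end{theorem}

\begin{proof}
Phase I is Halpern's iteration for the contraction $F=(1-\tau)s_\tau(T(\cdot))$. By \eqref{sbound} with $\bar v=0$, its fixed point $v^\circ$ has norm at most $\sqrt2+\sqrt3$. For every nonexpansive $F$ with a fixed point $v^\circ$, the iteration $v^{k+1}=\frac1{k+2}v^0+\frac{k+1}{k+2}F(v^k)$ satisfies $\|v^k-F(v^k)\|\le2\|v^0-v^\circ\|/(k+1)$; see \cite{Lie}. Hence $\|\bar v\|\le7$, and \eqref{inv} holds with $\rho=0$ at the end of Phase I. By Lemmas \ref{lem:acc} and \ref{lem:inv}, the output is an $\eps$-solution.

If $22/\eps\le\sqrt m$, Phase II is empty and the cost is $\lceil22/\eps\rceil$. Otherwise the cost is $\mathcal O\big(\sqrt m+\sqrt m\log(22/(\eps\sqrt m))\big)$. Both are of the stated order.
\end{proof}

\section{Lower complexity analysis}\label{sec:low}

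Throughout this section, $A=I$, $b=0$ and $\X=\R^m$. A query $(d,z)$ then asks for the minimizer of $\theta+Q$, where
\[
Q(x)=\sum_{s=1}^m\frac{(x_s-z_s)^2}{2d_s}.
\]
We also admit $d=0$, in which case $Q$ is the indicator function of $\{z\}$. This lets us treat the output of a method as one more query.

\subsection{A family of hard problems}

Fix $\eta\in(0,1/2]$ and an integer $K\le m/4$. Draw distinct coordinates $i_1,j_1,\dots,i_K,j_K$ uniformly at random. Let $\xi_l=(1-\eta)^l$ for $l\le K$ and $\xi_{K+1}=0$. For $l=1,\dots,K+1$, define
\begin{equation}\label{chain}
c_l=2\sum_{u<l}\xi_ue_{j_u}+\xi_l(e_{j_l}-e_{i_l}),\qquad
q_l=2\sum_{u<l}\xi_ue_{i_u}+\xi_l(e_{i_l}-e_{j_l}).
\end{equation}
Here and below, terms with the factor $\xi_{K+1}$ are omitted.

The vectors $c_l$ and $q_l$ will be successive approximations of $x^*$ and $\lambda^*$. Each has one negative entry, except for the last ones. To pass from stage $l$ to stage $l+1$, one must move along $e_{i_l}+e_{j_l}$. A one-sided penalty rewards this move, because it repairs the entry $i_l$ of $c_l$. A quadratic penalty also charges for the increase of the entry $j_l$, and it offers a net reward only if $\beta_{i_l}>\beta_{j_l}$.

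To turn this observation into a lower bound, we define a matrix $M$ by
\[
M_{lt}=-\tfrac32\xi_l^2+\tfrac12\xi_l^{3/2}\xi_t^{1/2},\qquad
M_{tl}=-\tfrac12\xi_l^2-\tfrac12\xi_l^{3/2}\xi_t^{1/2}\qquad(l\le t).
\]
The two formulas agree for $l=t$, and \eqref{chain} gives
\begin{equation}\label{Msum}
q_t^Tc_l=-2\xi_{\min\{l,t\}}^2=M_{lt}+M_{tl}.
\end{equation}
Let $\mathcal S_k$ be the set of probability vectors supported on $\{1,\dots,k\}$. For $p\in\mathcal S_{K+1}$, write $\xi(p)=\sum_lp_l\xi_l$, and define $c(p)$ and $q(p)$ likewise. Set
\begin{equation}\label{Phi}
\Phi_t(x,p)=\frac{\xi_t\|x-c(p)\|^2}{2\xi(p)}+q_t^Tx-\sum_lp_lM_{tl}.
\end{equation}
If $t\le K$ and $\xi(p)=0$, the quotient is $0$ for $x=c(p)$ and $+\infty$ otherwise. Each $\Phi_t$ is closed and jointly convex. Our objective function and its truncations are
\begin{equation}\label{theta}
\theta=\theta_{K+1},\qquad\theta_k(x)=\min_{p\in\mathcal S_k}\ \max_{t\le k}\Phi_t(x,p).
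\end{equation}
Note that $\theta_k$ depends only on the first $k$ pairs $(i_u,j_u)$.

\begin{lemma}\label{lem:saddle}
The function $\theta$ is finite and convex. The problem $\min\{\theta(x)\mid x\ge0\}$ has the saddle point $(x^*,\lambda^*)=(c_{K+1},q_{K+1})$, with $\theta(x^*)=0$ and $\|x^*\|^2=\|\lambda^*\|^2\le2/\eta$.
\end{lemma}

\begin{proof}
Convexity is preserved by partial minimization, and clearly $\theta<\infty$. Since
\begin{equation}\label{last}
\Phi_{K+1}(x,p)=(\lambda^*)^Tx+\frac12\sum_lp_l\xi_l^2,
\end{equation}
we have $\theta(x)\ge(\lambda^*)^Tx$ for all $x$. Taking $p_{K+1}=1$ and using \eqref{Msum}, we get $\theta(x^*)\le\max_tM_{K+1,t}=0$. The vectors $x^*$ and $\lambda^*$ are nonnegative and have disjoint supports, so they form a saddle point. Finally, $4\sum_u\xi_u^2\le2/\eta$.
\end{proof}

\subsection{What one subproblem reveals}

Fix $k\le K$ and a query $(d,z)$. Let $U$ be the set of coordinates outside the first $k-1$ pairs. On $U$, the answer will be described by the vector $\omega(a,a')\in\R^U$ with entries
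\[
\omega_s(a,a')=\frac{z_s}{\xi_k(a+d_sa')},
\]
for certain $a,a'\ge1$ that depend on the hidden data. We therefore need a bound that is uniform in $a$ and $a'$. Define
\begin{equation}\label{h}
h_s=\sup_{a,a'\ge1}\frac{|\omega_s(a,a')|}{\|\omega(a,a')\|^2+\sqrt{\min\{a,a'\}}},\qquad s\in U .
\end{equation}

\begin{lemma}\label{lem:env}
For every query, $\sum_{s\in U}h_s^2\le28$.
\end{lemma}

\begin{proof}
Let $\phi_s\ge0$ be finitely many continuous nonincreasing functions on $[1,\infty)$, let $\phi=\sum_s\phi_s$, and let $\kappa>0$. We claim that
\begin{equation}\label{curve}
\sum_s\sup\frac{\phi_s}{(\phi+\kappa)^2}\le\frac1\kappa .
\end{equation}
Indeed, join the origin to the point $(\phi_s(\infty))_s$ by a segment, and then traverse the curve $(\phi_s)_s$ backwards. All coordinates are nondecreasing along this path, so the $s$th supremum is at most $\int(\phi+\kappa)^{-2}\,d\phi_s$. These integrals add up to at most $\int_0^\infty(\phi+\kappa)^{-2}\,d\phi=1/\kappa$.

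Now let $r\ge0$ be an integer, and consider the region $a\le a'$, $2^r\le a\le2^{r+1}$. There we have
\[
|\omega_s(2^{r+1},a')|\le|\omega_s(a,a')|\le2|\omega_s(2^{r+1},a')|.
\]
Apply \eqref{curve} with $\phi_s(a')=\omega_s(2^{r+1},a')^2$ and $\kappa=2^{r/2}$. It shows that the squared suprema in \eqref{h} over this region add up to at most $4\cdot2^{-r/2}$. The regions with $a'\le a$ are treated in the same way, and $8\sum_{r\ge0}2^{-r/2}<28$.
\end{proof}

The next lemma is the key step. It gives a condition under which the answer depends only on the first $k$ pairs and is far from optimal.

\begin{lemma}\label{lem:trunc}
Suppose that $d_{i_k}\ge d_{j_k}$ and
\begin{equation}\label{walk}
\sum_{u=k}^t(h_{i_u}+h_{j_u})\le\frac\eta{80}(t-k+1),\qquad t=k,\dots,K .
\end{equation}
Then $\theta_k+Q$ and $\theta+Q$ have the same minimizer $x$, and
\[
\theta_k(x)=\theta(x)\ge(\lambda^*)^Tx+\tfrac12\xi_k^2 .
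\]
\end{lemma}

\begin{proof}
Let $(x,p)$ minimize $Q(x)+\max_{t\le k}\Phi_t(x,p)$ over $\R^m\times\mathcal S_k$. On this set $\xi(p)>0$, so the functions $\Phi_t$ are smooth. By the optimality condition for a finite maximum, there is $\pi\in\mathcal S_k$, supported on the maximizing indices, such that $(x,p)$ minimizes $Q+\sum_t\pi_t\Phi_t$ over the same set. Put $w=(x-c(p))/\xi(p)$. The gradient of $\sum_t\pi_t\Phi_t$ with respect to $x$ is the vector $g$ below, and so
\begin{equation}\label{kkt}
x=c(p)+\xi(p)w,\qquad g=q(\pi)+\xi(\pi)w,\qquad x+Dg=z .
\end{equation}
Let $\Psi_t$ be minus the partial derivative of $\sum_l\pi_l\Phi_l$ with respect to $p_t$ at $(x,p)$. From \eqref{Msum} and \eqref{Phi}, we get for all $t\le K+1$
\begin{align}
\Phi_t(x,p)&=\xi(p)\big(q_t^Tw+\tfrac12\xi_t\|w\|^2\big)+\textstyle\sum_lp_lM_{lt},\label{P1}\\
\Psi_t&=\xi(\pi)\big(c_t^Tw+\tfrac12\xi_t\|w\|^2\big)+\textstyle\sum_l\pi_lM_{lt}.\label{P2}
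\end{align}
The vector $p$ is supported on indices that maximize $\Psi_t$ over $t\le k$. Our goal is to show that
\begin{equation}\label{goal}
\Phi_t(x,p)\le\Phi_k(x,p)\quad\hbox{and}\quad\Psi_t\le\Psi_k,\qquad\forall\,t>k .
\end{equation}

Suppose that \eqref{goal} holds. Its second part and convexity show that $(x,p)$ minimizes $Q+\sum_t\pi_t\Phi_t$ over $\R^m\times\mathcal S_{K+1}$. This function is a minorant of $Q+\max_{t\le K+1}\Phi_t$, and by the first part the two agree at $(x,p)$. Hence $(x,p)$ also minimizes the latter. Thus $x$ is the unique minimizer of $\theta+Q$, and $\theta_k(x)=\theta(x)\ge\Phi_{K+1}(x,p)$. The lemma then follows from \eqref{last}.

To prove \eqref{goal}, let $a=\xi(p)/\xi_k\ge1$, $a'=\xi(\pi)/\xi_k\ge1$ and $\omega=\omega(a,a')$. Solving \eqref{kkt} coordinatewise gives $w_s=\omega_s$ for $s\in U\setminus\{i_k,j_k\}$, and
\[
w_{i_k}=\omega_{i_k}+\chi(d_{i_k}),\qquad w_{j_k}=\omega_{j_k}-\chi(d_{j_k}),\qquad\hbox{where}\quad\chi(\delta)=\frac{p_k-\delta\pi_k}{a+\delta a'} .
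\]
On $[0,\infty)$, the function $\chi$ is nonincreasing and $|\chi|\le1$. Since $d_{i_k}\ge d_{j_k}$, we obtain
\begin{equation}\label{pair}
w_{i_k}+w_{j_k}\le\omega_{i_k}+\omega_{j_k}.
\end{equation}
We also obtain $\|\omega\|^2\le2\|w\|^2+4$, and therefore
\begin{equation}\label{Gamma}
\Gamma:=\|\omega\|^2+\sqrt{\min\{a,a'\}}\le5\big(2\|w\|^2+\sqrt{\min\{a,a'\}}\big).
\end{equation}

Fix $t>k$. By \eqref{chain},
\[
q_t-q_k=\xi_k(e_{i_k}+e_{j_k})+2\sum_{k<u<t}\xi_ue_{i_u}+\xi_t(e_{i_t}-e_{j_t}),
\]
and $c_t-c_k$ has the same form with $i$ and $j$ interchanged. Using \eqref{pair} and $|\omega_s|\le\Gamma h_s$, and then \eqref{walk} with summation by parts, we get
\begin{equation}\label{pull}
\max\{(q_t-q_k)^Tw,\ (c_t-c_k)^Tw\}\le2\Gamma\sum_{u=k}^t\xi_u(h_{i_u}+h_{j_u})\le\frac{\eta\Gamma}{40}\sum_{u=k}^t\xi_u\le\frac\Gamma{20}(\xi_k-\xi_t).
\end{equation}
The last step uses $\xi_u-\xi_{u+1}\ge\eta\xi_u$ and $\xi_t\le\xi_{t-1}$. On the other hand, Jensen's inequality gives
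\[
\sum_lp_l(M_{lk}-M_{lt})=\frac{\sqrt{\xi_k}-\sqrt{\xi_t}}2\sum_lp_l\xi_l^{3/2}\ge\frac{\xi_k-\xi_t}{4\sqrt{\xi_k}}\,\xi(p)^{3/2}=\frac{\xi_k-\xi_t}4\,\xi(p)\sqrt a .
\]
Substituting this and \eqref{pull} into \eqref{P1}, and using \eqref{Gamma}, we find
\[
\frac{\Phi_t(x,p)-\Phi_k(x,p)}{\xi(p)}\le(\xi_k-\xi_t)\Big(\frac\Gamma{20}-\frac{2\|w\|^2+\sqrt a}4\Big)\le0 .
\]
The same computation with \eqref{P2}, $\pi$ and $a'$ gives $\Psi_t\le\Psi_k$.
\end{proof}

Condition \eqref{walk} may fail. Let $L=t-k+1$ if $t$ is the first index at which it fails, and let $L=0$ if it holds throughout. We bound $L$ by the argument behind Kingman's inequality for queues \cite{Kin}.

\begin{lemma}\label{lem:walk}
Let $\eta\ge24000/\sqrt m$, and suppose that the query depends only on the first $k-1$ pairs. Then $\E L\le1/180$.
\end{lemma}

\begin{proof}
Condition on the first $k-1$ pairs, which fixes $h$. Let $X_1,X_2,\dots$ be the numbers $h_{i_u}+h_{j_u}$ for $u=k,\dots,K$. They are exchangeable. Each pair is drawn from at least $m/2$ remaining coordinates. Hence, by Lemma \ref{lem:env}, the second moment of $X_r$ given the earlier pairs is at most $224/m$. Put $\sigma=15/\sqrt m$ and $\delta=\eta/160\ge10\sigma$. The conditional first and second moments of $X_r$ are then at most $\sigma$ and $\sigma^2$.

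Let $W_0=0$ and $W_r=[W_{r-1}+X_r-\delta]_+$. Reversing the order of $X_1,\dots,X_r$ shows that $W_r$ has the same law as
\[
V_r=\max_{0\le r'\le r}\ \sum_{u=1}^{r'}(X_u-\delta).
\]
Hence $\E W_r$ and $\E W_r^2$ are nondecreasing in $r$. From $W_r^2+2\delta W_r\le(W_{r-1}+X_r)^2$, we get
\[
\E W_r^2+2\delta\,\E W_r\le\E W_{r-1}^2+2\sigma\,\E W_{r-1}+\sigma^2 ,
\]
and thus $\E V_r=\E W_r\le\sigma^2/(2(\delta-\sigma))$. By the definition of $L$, we have $\delta L\le V_{K-k+1}$. Therefore $\E L\le\sigma^2/(2\delta(\delta-\sigma))\le1/180$.
\end{proof}

\subsection{The lower bound}

Lemma \ref{lem:walk} cannot be applied directly along the run of a method, since every answer carries some information about the later pairs. Instead, we simulate the method on the truncations, and roll the simulation back whenever an earlier answer is no longer certified by \eqref{walk}.

\begin{theorem}\label{thm:low}
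Let $1\le N\le m/64$, $24000/\sqrt m\le\eta\le1/2$, $R=\Lambda=\sqrt{2/\eta}$, and
\[
\eps<\frac\eta8\,e^{-64\eta N}.
\]
For every randomized method that uses at most $N$ subproblems, there is a function \eqref{theta} for which it returns an $\eps$-solution of $\min\{\theta(x)\mid x\ge0\}$ with probability less than $1/4$.
\end{theorem}

\begin{proof}
Take $K=8(N+1)$, so that $16\le K\le16N\le m/4$. Fix the random seed of the method. After it has output $\hat x$, let it repeat the query $(0,\hat x)$ forever. Let $\mathcal F_k$ be the $\sigma$-field generated by the first $k$ pairs.

We build a list of queries and answers, starting from the empty list. For $k=1,\dots,K$, we do the following.
\begin{enumerate}
\item Let $(d,z)$ be the query that the method makes after seeing the current list. Let $L_k$ be the variable $L$ associated with this query and this $k$.
\item If $d_{i_k}\ge d_{j_k}$, append the query and its answer for $\theta_k$, and give this entry the label $k$.
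\item If some entry has a label $l$ with $L_l=k-l+1$, delete the earliest such entry and all entries after it.
\end{enumerate}
By induction, the list after stage $k$ is $\mathcal F_k$-measurable, because $\theta_k$ and the events $\{L_l=k-l+1\}$ are. Hence the query of stage $k$ is $\mathcal F_{k-1}$-measurable, and $\E L_k\le1/180$ by Lemma \ref{lem:walk}.

An entry with label $l$ triggers at most one deletion, which removes at most $L_l$ entries. By Markov's inequality, more than $K/8$ entries are deleted with probability at most $8/180$. By symmetry, each stage appends an entry with conditional probability at least $1/2$. By Hoeffding's inequality, fewer than $K/4$ entries are appended with probability at most $e^{-K/8}\le e^{-2}$. Thus, with probability more than $3/4$, the final list has at least $K/8=N+1$ entries.

Every entry of the final list has $L_l=0$. By Lemma \ref{lem:trunc}, it contains the correct answer for $\theta$. The final list is therefore an initial segment of the true run. If it has $N+1$ entries, it contains the query $(0,\hat x)$, and Lemma \ref{lem:trunc} gives
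\[
\theta(\hat x)-(\lambda^*)^T\hat x\ge\tfrac12(1-\eta)^{2K}\ge\tfrac12e^{-64\eta N}>\frac{4\eps}\eta=2\eps R\Lambda .
\]
By Lemma \ref{lem:saddle}, the left side is at most $2\eps R\Lambda$ for an $\eps$-solution. So, for each seed, the method succeeds with probability less than $1/4$ over the choice of the pairs. Averaging over the seed yields the required choice of pairs.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $m\ge1$ and $e^{-\sqrt m}\le\eps\le1$,
\[
c\sqrt m\,\log\Big(1+\frac1{\eps\sqrt m}\Big)\le N(m,\eps)\le C\sqrt m\,\log\Big(1+\frac1{\eps\sqrt m}\Big).
\]
The upper bound is attained by a deterministic method.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:up}. For the lower bound, put $t=1/(\eps\sqrt m)$ and $N=N(m,\eps)$. In the given range, $\sqrt m\log(1+t)\le\min\{1/\eps,2m\}$. Since $N\ge1$, we may therefore assume that $\eps\le10^{-5}$, $m\ge10^{10}$ and $N\le m/64$.

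Apply Theorem \ref{thm:low} with $\eta=24000(\eps+1/\sqrt m)\le1/2$. It gives
\[
N\ge\frac1{64\eta}\log\frac\eta{8\eps}\ge\frac{\sqrt m}{64\cdot24000}\cdot\frac t{1+t}\big(1+\log(1+t)\big)\ge\frac{\sqrt m\,\log(1+t)}{64\cdot24000},
\]
where the last step uses $t\ge\log(1+t)$.
\end{proof}

\begin{remark}
The bound isolates the cost of the inequalities. If $x\ge0$ is replaced by $x=0$, the problems above become trivial. If \eqref{isub} is allowed, one subproblem with a large $\beta$ solves them to any prescribed accuracy.
\end{remark}

\section{Extension to linear programming}\label{sec:lp}

The functions \eqref{theta} are nonlinear. We now show that deterministic methods need $\Omega(\sqrt m)$ subproblems even for the linear feasibility problem
\begin{equation}\label{lp}
\min\{0\mid x\ge0,\ x\in\X\},\qquad\X=\{x\in V\mid\one^Tx=1\},
\end{equation}
where $V$ is an unknown subspace of $\R^m$. Here \eqref{sub} is a weighted least-squares problem, the kind of linear system that an interior-point method solves at each iteration.

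Let $\Pi_D$ be the projection onto $V$ in the norm $\|\cdot\|_{D^{-1}}$. Thus $\Pi_Dz=y$ if and only if $y\in V$ and $y+Dg=z$ for some $g\perp V$. The answer to the query $(d,z)$ for \eqref{lp} is the point of the line $\Pi_Dz+\R\,\Pi_DD\one$ whose entries sum to one. Hence two such projections determine it.

We answer projection queries without fixing $V$ in advance. Let $Y$ and $G$ be the spans of the vectors $y$ and $g$ given so far. We maintain two positive vectors. The first, $\bar y\perp G$, shows that the problem can still be feasible. The second, $\bar g\perp Y$, shows that no feasible point has been found. The following lemma says when a query can be answered without losing either of them.

\begin{lemma}\label{lem:geo}
Let $Y\perp G$ be subspaces, and let $\bar g\perp Y$, $\bar y\perp G$ and $z$ satisfy
\[
\dist\big(\bar g,\,Y+G+\spn\{\bar y,z\}\big)\cdot\dist\big(\bar y,\,Y+G+\spn\{\bar g,z\}\big)\ge8\,\bar g^T\bar y>0 .
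\]
Then $z=y+g$, where $y$ is orthogonal to $G$, $\bar g$ and $g$, and $g$ is orthogonal to $Y$ and $\bar y$.
\end{lemma}

\begin{proof}
Assign the components of $z$ in $Y$ and in $G$ to $y$ and $g$, respectively, and project $\bar g$, $\bar y$ and $z$ onto $(Y+G)^\perp$. This changes neither $\gamma=\bar g^T\bar y$ nor the two distances, which we denote by $\tau_1$ and $\tau_2$. So we may assume that $Y=G=\{0\}$. The case $z=0$ is trivial, so we also assume $\|z\|=1$. Then $\bar g,\bar y,z$ are linearly independent.

Put $\alpha_1=\bar g^Tz$ and $\alpha_2=\bar y^Tz$. It suffices to find a unit vector $f$ with $\bar g^Tf=-\alpha_1$ and $\bar y^Tf=\alpha_2$, and to take $y=(z+f)/2$ and $g=(z-f)/2$. The solutions of these two equations contain a line. Thus $f$ exists if the least-norm solution has norm at most one, that is, if
\[
\alpha_1^2\|\bar y\|^2+\alpha_2^2\|\bar g\|^2+2\alpha_1\alpha_2\gamma\le\|\bar g\|^2\|\bar y\|^2-\gamma^2 .
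\]
This says that the Gram determinant $\Gamma$ of $\bar g,\bar y,z$ is at least $4\alpha_1\alpha_2\gamma$.

Let $g_0$ and $y_0$ be the components of $\bar g$ and $\bar y$ orthogonal to $z$, and let $\kappa=\|g_0\|\|y_0\|$. Then $\Gamma=\tau_1^2\|y_0\|^2=\tau_2^2\|g_0\|^2$, and so $\Gamma=\tau_1\tau_2\kappa\ge8\gamma\kappa$. Also $\kappa\ge\tau_1\tau_2\ge\gamma$, whence $\alpha_1\alpha_2=\gamma-g_0^Ty_0\le2\kappa$. The claim follows.
\end{proof}

To meet the hypothesis of this lemma, we will raise one entry of $\bar g$ and one entry of $\bar y$ by $8\sqrt m$. The next lemma supplies the small corrections that restore orthogonality. It is a variant of the reweighting lemma of Cohen et al.\ \cite{CLMMPS}.

\begin{lemma}\label{lem:rew}
Let $Y\subset\R^m$ be a subspace of dimension at most $k$, let $U\subset\{1,\dots,m\}$, and let $\alpha>0$. There is a symmetric matrix $0\preceq P\preceq I$, supported on $U\times U$ and with all entries at most $\alpha$ in absolute value, such that $e_i-Pe_i\perp Y$ for all but at most $k/\alpha$ indices $i\in U$.
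\end{lemma}

\begin{proof}
For $k=0$ take $P=0$. Otherwise, let $a_l^T$ be the rows of an $m\times k$ matrix whose columns span $Y$. For $\delta>0$, minimize the coercive function
\[
\log\det H+\alpha\sum_{l\in U}t_l,\qquad H=\delta I+\sum_{l\in U}e^{-t_l}a_la_l^T,
\]
over $t\in\R_+^U$. At a minimizer, $e^{-t_l}a_l^TH^{-1}a_l\le\alpha$, with equality if $t_l>0$. These numbers add up to at most $k$, so at most $k/\alpha$ of the $t_l$ are positive.

Put $P_{ll'}=e^{-t_l-t_{l'}}a_l^TH^{-1}a_{l'}$ on $U\times U$. Then $0\preceq P\preceq I$ and $P_{ll}\le\alpha$, which bounds all entries. If $t_i=0$, then $\sum_l(e_i-Pe_i)_l\,a_l=\delta H^{-1}a_i$, and this vector has norm at most $\sqrt{\delta\alpha}$. Now let $\delta\to0$ along a sequence on which $P$ converges and the set $\{l\mid t_l>0\}$ is constant.
\end{proof}

Let $S=8\sqrt m$ and $K=\lfloor\sqrt m/3200\rfloor$, so that $KS\le m/400$. After $k$ answers, we require that
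\begin{equation}\label{state}
\begin{gathered}
Y\perp G,\qquad\bar g=\one+S\one_{\mathcal I}+\Delta\perp Y,\qquad\bar y=\one+S\one_{\mathcal J}+\Delta'\perp G,\\
\|\Delta\|_\infty,\ \|\Delta'\|_\infty\le1/2,\qquad\|\Delta\|^2,\ \|\Delta'\|^2\le kS .
\end{gathered}
\end{equation}
Here $\one_{\mathcal I}$ and $\one_{\mathcal J}$ are the indicator vectors of disjoint sets of size $k$. For $k=0$, this holds with $\bar g=\bar y=\one$.

\begin{lemma}\label{lem:step}
If \eqref{state} holds after $k<K$ answers, then every projection query $(d,z)$ can be answered so that \eqref{state} holds for $k+1$.
\end{lemma}

\begin{proof}
Multiplying $d$ by a positive scalar does not change the projection. So we may partition the coordinates into sets $\mathcal H_+$ and $\mathcal H_-$, each of size at least $\lfloor m/2\rfloor$, with $d_l\ge1$ on $\mathcal H_+$ and $d_l\le1$ on $\mathcal H_-$.

Let $P$ be given by Lemma \ref{lem:rew} for $Y$, $U=\{l\mid|\Delta_l|\le1/4\}$ and $\alpha=1/(4S)$. Call $i\in\mathcal H_+$ \emph{eligible} if
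\[
i\in U\setminus(\mathcal I\cup\mathcal J),\qquad e_i-Pe_i\perp Y,\qquad|(P\Delta)_i|\le1/4 .
\]
These conditions exclude at most $16kS+2k+4kS+16kS\le m/10$ indices, so at least $m/3$ are eligible. For an eligible $i$, put
\[
\bar g^i=\bar g+S(e_i-Pe_i)\perp Y .
\]
This replaces $\Delta$ by $\Delta-SPe_i$. Only entries in $U$ change, each by at most $1/4$. Since $\|Pe_i\|^2\le P_{ii}\le\alpha$, the squared norm increases by at most $S/2+S/4$. Thus the bounds in \eqref{state} hold for $k+1$. Define eligible indices $j\in\mathcal H_-$ and vectors $\bar y^j\perp G$ in the same way. For every eligible pair,
\begin{equation}\label{gap}
0<(\bar g^i)^T\bar y^j\le(1.05)^2m+3KS\le2m .
\end{equation}

We want to apply Lemma \ref{lem:geo} to the scaled data
\[
D^{-1/2}Y,\qquad D^{1/2}G,\qquad D^{1/2}\bar g^i,\qquad D^{-1/2}\bar y^j,\qquad D^{-1/2}z .
\]
Fix $j$, and let
\[
\mathcal L=D^{-1/2}Y+D^{1/2}G+\spn\{D^{-1/2}\bar y^j,\ D^{-1/2}z,\ D^{1/2}\bar g\}.
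\]
This subspace has dimension at most $2k+3$ and does not depend on $i$. The first distance in Lemma \ref{lem:geo} is at least $S\dist(D^{1/2}(e_i-Pe_i),\mathcal L)$. The linear map $F:x\mapsto(x_l/\sqrt{d_l})_{l\in\mathcal H_+}$ has norm at most one, and hence
\[
\dist\big(D^{1/2}(e_i-Pe_i),\mathcal L\big)\ge\dist(e_i,F\mathcal L)-\sqrt\alpha .
\]
The squared norms of the projections of the $e_i$ onto $F\mathcal L$ add up to at most $2k+3$. So $\dist(e_i,F\mathcal L)\ge1/\sqrt2$ for all but at most $4k+6$ indices $i$. Since $\sqrt\alpha<1/5$, the first distance is then at least $S/2$.

By symmetry, for each $i$ the second distance is at least $S/2$ for all but at most $4k+6$ indices $j$. Since $2(4k+6)<m/3$, some eligible pair satisfies both bounds. For this pair, the product of the distances is at least $S^2/4=16m$. In view of \eqref{gap}, Lemma \ref{lem:geo} applies.

Undoing the scaling gives $y+Dg=z$, with $y$ orthogonal to $G,\bar g^i,g$, and $g$ orthogonal to $Y,\bar y^j$. We answer $y$, add $y$ to $Y$ and $g$ to $G$, and replace $(\bar g,\bar y)$ by $(\bar g^i,\bar y^j)$.
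\end{proof}

\begin{theorem}\label{thm:lp}
Let $N+1\le\sqrt m/6400$, $R=2m^{-1/4}$ and $\eps<1/(4\sqrt m)$. For every deterministic method that uses at most $N$ subproblems, there is a linear program \eqref{lp} on which it does not return an $\eps$-solution. This program has a solution with $\|x^*\|\le R$ and $x^*\ge\one/(4m)$.
\end{theorem}

\begin{proof}
Run the method, and treat its output $\hat x$ as a last query $(\one,\hat x)$. This takes at most $2(N+1)\le K$ projections, which we answer by Lemma \ref{lem:step}. At every moment, the subspace $Y+\spn\{\bar y\}$ contains $Y$ and is orthogonal to $G$. It is therefore consistent with all answers so far. Let $V$ be this subspace at the end.

By \eqref{state}, we have $\bar g,\bar y\ge\one/2$, $\one^T\bar y\le2m$, and
\[
\|\bar g\|,\ \|\bar y\|\le1.05\sqrt m+S\sqrt K\le m^{3/4}.
\]
Thus $x^*=\bar y/(\one^T\bar y)$ has the stated properties, and $(x^*,0)$ is a saddle point.

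Suppose that $\hat x\in\X$. Then $\hat x$ is the answer to the last query, so $\hat x\in Y$ and $\bar g^T\hat x=0$. Consequently,
\[
\tfrac12\le\tfrac12\one^T[\hat x]_+\le\bar g^T[\hat x]_+=\bar g^T[-\hat x]_+\le m^{3/4}\|[-\hat x]_+\| .
\]
Hence $\|[-\hat x]_+\|\ge R/(4\sqrt m)>\eps R$.
\end{proof}

\begin{remark}
By Theorem \ref{thm:up}, this bound is tight up to a constant when $\eps$ is of order $m^{-1/2}$, and up to a factor $\log m$ for every smaller inverse-polynomial accuracy. It counts linear systems with one right-hand side each. It does not restrict algorithms that read a matrix describing $V$.
\end{remark}

\section{Conclusions}\label{sec:con}

We have determined, up to absolute constants, how many equality-type augmented Lagrangian subproblems are needed for a convex program with $m$ linear inequality constraints. Down to accuracy $m^{-1/2}$, one fixed penalty and the rate $\mathcal O(1/N)$ are optimal. Beyond that accuracy, the best possible use of individual penalties gives the complexity of interior-point methods. For deterministic methods, the factor $\sqrt m$ is necessary already for linear programming. These are worst-case statements, and we have not tried to optimize the large constants.

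Two questions remain open: whether randomized methods can solve linear programs with substantially fewer than $\sqrt m$ subproblems, and how $N(m,\eps)$ behaves for $\eps<e^{-\sqrt m}$.

\end{document}
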